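\documentclass{amsart}
\usepackage{amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\av}[1]{\left[#1\right]_\epsilon}
\newcommand{\nm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

\title[Nonlinear lossless networks: A cube-root law]{Nonlinear lossless networks: Simple controllers and a cube-root law for the worst-case $H_2$ cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $H_2$ optimal controller for a linear lossless network is a copy of the network with a resistor at each port, and its cost does not depend on the resonant frequencies. We study the same noisy output feedback problem for nonlinear networks. Suppose that a passive nonlinear load of pointwise gain at most $\delta$ is connected at the ports of any linear lossless network. We show that the same controller, retuned, keeps the cost within a factor $3.5\max\{1,\delta^{1/3}\}$ of the unloaded value, whatever the size of the network. For networks of at least two unit elements, each with its own port, this is sharp up to an absolute constant in the worst case over lossless loads, even among nonlinear causal controllers that know the load. For loads with bounded output the corresponding exponent is $2/7$. Finally we consider LC networks with a port at every (unit) capacitor, superlinear inductor energy and no sharp resonance, and prove that the optimal cost tends to infinity with the frequency scale. An arbitrarily small nonlinearity in the inductors can have this effect.
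\end{abstract}

\maketitle

\section{Introduction}

How much of the optimal control theory of lossless networks depends on their being linear? Pates \cite[Theorem 4]{Pat22} solved the standard $H_2$ problem, with process and sensor noise, for every linear network of inductors (L), capacitors (C) and transformers (T). Such a network has a realisation
\[
\tfrac{d}{dt}x=Ax+Bu,\qquad h=B^\T x,\qquad A=-A^\T,
\]
and the optimal controller is a copy of the network with a $2\,\Omega$ resistor at each port. The optimal cost (the squared $H_2$ norm) is
\begin{equation}\label{eq:lin}
2\tau,\qquad\text{where }\tau=\tr(B^\T B),
\end{equation}
a value that Lindberg and Pates \cite{LP23} used to describe performance limits in power systems. The matrix $A$ does not appear in \eqref{eq:lin}. A linear network is no harder to control when its resonances are fast or numerous.

The networks that motivate these results are nonlinear, and there are good reasons to expect the results to carry over. Their proofs rest on conservation of energy, and energy arguments extend well to nonlinear systems \cite{vdS17}. In particular, passive LQG designs \cite{BMS20} have nonlinear counterparts that are optimal for suitable deterministic costs \cite{BK25}. On the side of lower bounds, the thermodynamics of information limits what feedback can achieve from noisy measurements \cite{SDNM14,HS14}, and how large the feedback force must be \cite{DHKIR25}. Those limits are expressed through masses, damping, temperatures and information flows. To our knowledge, none of this work determines how the optimal output feedback cost grows with the nonlinearity.

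It does grow, for a reason that the energy balance does not show. To remove energy from an oscillation, a controller must push against it in phase. In a nonlinear network the frequency depends on the amplitude, so noise makes the phase unpredictable. This broadening of spectral lines is familiar in physics \cite{Kub54,GNQ13}. It forces the controller to listen over a wider band, and hence to pass more sensor noise to its actuators. We prove three results about this effect.
\begin{enumerate}
\item Connect any passive load, whose output obeys $|\varphi|\le\delta|h|+\beta\sqrt\tau$, at the ports of any linear lossless network. Then a retuned version of Pates's controller has cost at most $7\theta\tau$, where
\begin{equation}\label{eq:theta}
\theta=\max\{1,\delta^{1/3},\beta^{2/7}\}.
\end{equation}
\item If $B=I$ and there are at least two states, then for every $A$ there is a lossless load of this kind for which every causal controller has cost at least $c\theta\tau$. Here $c>0$ is an absolute constant.
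\item Consider LC networks with unit capacitors, a port at each of them, and superlinear inductor energy. If there is no sharp resonance, the optimal cost tends to infinity with the frequency scale. This covers the Duffing oscillator, networks of cubic inductors on any grounded connected graph, and arbitrarily small perturbations of linear networks.
\end{enumerate}
So the formula \eqref{eq:lin} depends on linearity, while the controller architecture remains optimal in order in the setting of (2). The load in (2) is a specially chosen state-dependent interconnection. Result (3) concerns ordinary inductors, but gives no rate.

Section \ref{sec:model} sets up the model and proves the comparison principle behind both lower bounds. The three results occupy the three parts of Section \ref{sec:control}.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, and $\nm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ with Lebesgue measure. For a random process $g$ and $\epsilon>0$, define the averages
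\[
\av{g}=\epsilon\int_0^\infty e^{-\epsilon t}\,\E g_t\,dt,\qquad \nm{g}_\epsilon^2=\av{|g|^2}.
\]
We fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Section \ref{sec:lower} they are absolute.

\section{Lossless Networks with Nonlinear Loads}\label{sec:model}

This section describes the networks and the control problem. It then shows that the cost limits how far any closed loop can differ from the uncontrolled network.

\subsection{Preliminaries on Modelling}

Let $A=-A^\T\in\R^{n\times n}$ and $B\neq0$. We consider
\begin{equation}\label{eq:net}
\begin{aligned}
dx&=Ax\,dt+B\left((u+\varphi)\,dt+dw_1\right),\\
dy&=h\,dt+dw_2,\qquad h=B^\T x,
\end{aligned}
\end{equation}
where $w_1$ and $w_2$ are independent standard Brownian motions. The signal $\varphi$ is produced by a \emph{load} connected at the ports:
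\[
\tfrac{d}{dt}\zeta=f_1(\zeta,h),\qquad\varphi=f_2(\zeta,h).
\]
The maps $f_1,f_2$ are locally Lipschitz, and $\zeta$ has no finite escape time when $h$ is bounded. The dimension of $\zeta$ is arbitrary, and is zero for a memoryless load. The load is \emph{passive} if there is a storage function $W(\zeta)\ge0$ with $\tfrac{d}{dt}W\le-\varphi\cdot h$, and \emph{lossless} if equality holds. The initial state is independent of the noise and satisfies $\E(|x_0|^2+W(\zeta_0))<\infty$.

An important case is a network of $n$ unit capacitors, each with a port, joined by nonlinear inductors with smooth energy $U\ge0$:
\begin{equation}\label{eq:lc}
dq=\Lambda p\,dt,\qquad dp=\left(u-\Lambda\nabla U(q)\right)dt+dw_1,\qquad dy=p\,dt+dw_2.
\end{equation}
This is \eqref{eq:net} with $x=p$, $A=0$, $B=I$, $\zeta=q$, $W=U$ and $\varphi=-\Lambda\nabla U$. The parameter $\Lambda>0$ sets the frequency scale.

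A \emph{causal controller} is a progressively measurable map from paths $y$ to signals $u$, for which the closed loop has a solution on some filtered probability space. It may be nonlinear, time-varying, centralised and infinite-dimensional.

\begin{problem}\label{prob}
Find a causal controller that minimises
\[
J=\limsup_{\epsilon\to0}\left(\nm{h}_\epsilon^2+\nm{u}_\epsilon^2\right).
\]
\end{problem}

For a stable linear closed loop, $J$ is the squared $H_2$ norm from the noises to $(h,u)$. With $\varphi=0$ this is therefore the $H_2$ case of \cite[Problem 2]{Pat22}. We also use the accumulated cost
\[
\mathcal C_T=\E\int_0^T\left(|h|^2+|u|^2\right)dt.
\]
The expression inside the limit superior equals $\epsilon^2\int_0^\infty e^{-\epsilon T}\mathcal C_T\,dT$, and is at least $\epsilon\,\mathcal C_{1/\epsilon}/e$. Hence
\begin{equation}\label{eq:abel}
\liminf_{T\to\infty}\mathcal C_T/T\le J,\qquad\limsup_{T\to\infty}\mathcal C_T/T\le eJ.
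\end{equation}

\subsection{Comparing the Closed Loop with the Free Network}

The \emph{free network} is the network with $u=0$ and the noise $w_1$ still present. Its energy grows at most linearly in mean, so it does not explode. Write $\mathbf x=(x,\zeta)$ for the full state, and $\E_a$ for expectation in the free network started from $\mathbf x=a$.

The next lemma reduces statements about all feedback laws to statements about the free network and deterministic test signals. It combines the Girsanov formula for relative entropy, as in \cite{Dun70}, with the Donsker--Varadhan inequality \cite{DE97}. Both are standard.

\begin{lemma}\label{lem:compare}
Let $Y(v,\mathbf x)$ be a real measurable function of a signal $v\in L^2[0,\ell]$ and a continuous path $\mathbf x$ on $[0,\ell]$. Suppose that $\E_a e^{Y(v,\mathbf x)}\le1$ for all $a$ and all deterministic $v$. Then under any causal controller, and on any interval $\mathcal I$ of length $\ell$ on which the cost is finite,
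\[
\E\,Y(u|_{\mathcal I},\mathbf x|_{\mathcal I})\le\frac12\,\E\int_{\mathcal I}\left(|h|^2+|u|^2\right)dt.
\]
\end{lemma}

\begin{proof}
Let $\mathcal I=[t_0,t_1]$, and start all integrals and increments at $t_0$. Put
\[
Z_t=\exp\left(-\int^t u\cdot dw_1-\int^t h\cdot dw_2-\frac12\int^t\left(|h|^2+|u|^2\right)ds\right),
\]
and let $t_N^*$ be the first time that the last integral reaches $N$. Consider the probability measure with density $Z_{t_1\wedge t_N^*}$. By Girsanov's theorem, under this measure
\[
\bar w=w_1+\int^{\cdot\wedge t^*_N}u\,ds\quad\text{and}\quad\bar y=w_2+\int^{\cdot\wedge t^*_N}h\,ds
\]
are Brownian motions on $\mathcal I$, independent of each other and of the past at $t_0$.

Let $\bar{\mathbf x}$ be the free network driven by $\bar w$ from $\mathbf x_{t_0}$. Let $\bar u$ be the response of the controller on $\mathcal I$ to the path $y|_{[0,t_0]}$ continued by $\bar y$, replaced by zero if it is not square integrable. Given the past, $\bar{\mathbf x}$ and $\bar u$ are independent. So $e^{Y(\bar u,\bar{\mathbf x})}$ has expectation at most $1$ under the new measure.

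On the event $t_N^*>t_1$ we have $(\bar u,\bar{\mathbf x})=(u,\mathbf x)$. Letting $N\to\infty$ gives $\E(Z_{t_1}e^{Y})\le1$. Jensen's inequality then gives $\E Y\le-\E\log Z_{t_1}$, which is the claim.
\end{proof}

\section{Optimal Control of Nonlinear Networks}\label{sec:control}

We first analyse a simple linear controller for Problem \ref{prob}. We then show that its guarantee cannot be improved by more than a constant, and end with networks of ordinary nonlinear inductors.

\subsection{A Simple Controller}

The following theorem places no restriction on the size of the network or on the number of its ports. The controller uses no information about the load beyond the number $\theta$.

\begin{theorem}\label{thm:upper}
Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item The load in \eqref{eq:net} is passive, and for some $\delta,\beta\ge0$ it always satisfies
\begin{equation}\label{eq:class}
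|\varphi|\le\delta|h|+\beta\sqrt\tau.
\end{equation}
\item The network is \eqref{eq:lc} with $|\nabla^2U|\le K$. In this case put $\delta=\Lambda\sqrt K$ and $\beta=0$.
\end{enumerate}
Then with $\theta$ as in \eqref{eq:theta}, the controller
\begin{equation}\label{eq:ctrl}
dx_{\mathrm K}=\left(A-2\theta^3BB^\T\right)x_{\mathrm K}\,dt+\theta B\,dy,\qquad u=-\theta B^\T x_{\mathrm K},\qquad x_{\mathrm K}(0)=0,
\end{equation}
achieves $J\le7\theta\tau$.
\end{theorem}

A remark and an example come before the proof.

\begin{remark}
The controller \eqref{eq:ctrl} is a copy of the linear network, with one resistor and one transformer at each port. It is passive and has the topology of the linear network. For $\theta=1$ it is Pates's controller, and if in addition $\varphi=0$ the proof below returns the value $2\tau$.

A heuristic explains the exponent. With gain $k$, the output variance is of order $1/k$. With bandwidth $\delta$, the sensor noise that reaches $u$ has variance of order $k^2\delta$. These balance at $k=\delta^{-1/3}$.
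\end{remark}

\begin{example}
Consider the nonlinear swing equations with zero nominal injections,
\[
\tfrac{d}{dt}\vartheta_i=\omega_i,\qquad M_i\tfrac{d}{dt}\omega_i=-\sum_jb_{ij}\sin(\vartheta_i-\vartheta_j),
\]
on any graph, with $b_{ij}=b_{ji}\ge0$. Add control, process noise and a noisy frequency measurement at a set $\mathcal S$ of the machines. The lines and the other machines form a lossless load, and \eqref{eq:class} holds with
\[
\delta=0,\qquad\tau=\sum_{i\in\mathcal S}M_i^{-1},\qquad\beta^2=\frac1\tau\sum_{i\in\mathcal S}\Big(\sum_jb_{ij}\Big)^2.
\]
The controller \eqref{eq:ctrl} becomes the decentralised filtered droop law
\[
M_i\,du_i=-2\theta^3u_i\,dt-\theta^2dy_i.
\]
Its cost is at most $7\tau\max\{1,\beta^{2/7}\}$, with no assumption that the angles stay small.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $k=1/(2\theta)$, $\gamma=2\theta^3$, $\bar A=A-\gamma BB^\T$, $\xi=2\theta^2x_{\mathrm K}$ and $v=B^\T\xi$. Then
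\[
d\xi=\bar A\xi\,dt+\gamma B\,dy,\qquad u=-kv.
\]
The total energy $\frac12|x|^2+W+\frac{k}{2\gamma}|\xi|^2$ has drift at most $(1+k\gamma)\tau/2$. So the closed loop has a global solution whose mean energy is $O(1+t)$. All the averages below are therefore finite; in case (b) we use $|\nabla U|^2\le2KU$. Throughout, $o(1)$ refers to $\epsilon\to0$.

Step 1: Three balance equations. Let $S=\av{h\cdot v}$. Passivity gives $\av{\varphi\cdot h}\le\epsilon\,\E W(\zeta_0)$. Since $A=-A^\T$, It\^o's formula for $|x|^2$, $|\xi|^2$ and $x\cdot\xi$ gives
\begin{align*}
\epsilon\av{|x|^2}&\le-2kS+\tau+o(1),\\
\epsilon\av{|\xi|^2}&=-2\gamma\nm v_\epsilon^2+2\gamma S+\gamma^2\tau,\\
\epsilon\av{x\cdot\xi}&=\av{\varphi\cdot v}-k\nm v_\epsilon^2-\gamma S+\gamma\nm h_\epsilon^2.
\end{align*}
The first two relations imply that
\begin{equation}\label{eq:u}
\nm u_\epsilon^2=k^2\nm v_\epsilon^2\le\tfrac12(k+k^2\gamma)\tau+o(1)\le\tfrac12\theta\tau+o(1).
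\end{equation}
Use them also to eliminate $\nm v_\epsilon^2$ and then $S$ from the third. The terms with a factor $\epsilon$ can be dropped, because $x\cdot\xi\le\frac{\gamma}{2k}|x|^2+\frac{k}{2\gamma}|\xi|^2$. We obtain
\begin{equation}\label{eq:h}
\nm h_\epsilon^2\le\Big(\frac1{2k}+\frac1{2\gamma}+\frac k2\Big)\tau+\frac{|\av{\varphi\cdot v}|}{\gamma}+o(1).
\end{equation}

Step 2: The load is only weakly correlated with $v$. A direct use of the Cauchy--Schwarz inequality in \eqref{eq:h} would lose the exponent, because $v$ contains a large amount of sensor noise. The point is that the process noise hides most of this from the load. Write $\xi=\xi_1+\xi_2$, where both parts start at zero and
\[
d\xi_1=(\bar A\xi_1+\gamma Bh)\,dt,\qquad d\xi_2=\bar A\xi_2\,dt+\gamma B\,dw_2.
\]
The balance for $|\xi_1|^2$ gives $\nm{B^\T\xi_1}_\epsilon^2\le\av{h\cdot B^\T\xi_1}$, so that $\nm{B^\T\xi_1}_\epsilon\le\nm h_\epsilon$.

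Next define $d\tilde w=dw_1-kB^\T\xi_2\,dt$. Then
\[
dx=\left(Ax-kBB^\T\xi_1+B\varphi\right)dt+B\,d\tilde w.
\]
Thus $(x,\xi_1,\zeta)$ solves a locally Lipschitz system driven only by $\tilde w$, and $\varphi$ is a causal function of $\tilde w$ and the initial state. Consequently
\[
\E(\varphi\cdot B^\T\xi_2)=\E(\varphi\cdot B^\T\hat\xi_2),
\]
where $\hat\xi_2$ is the Kalman--Bucy estimate of $\xi_2$ from the past of $\tilde w$.

The process $\xi_2$ lies in the controllable subspace of $(A,B)$, on which $\bar A$ is Hurwitz. On this subspace its covariance tends to $\frac\gamma2I$. The error covariance tends to the unique positive semi-definite solution \cite{KS72} of
\[
\bar A\Pi+\Pi\bar A^\T+\gamma^2BB^\T-k^2\Pi BB^\T\Pi=0.
\]
This solution is $\Pi=\alpha I$, where $\gamma^2-2\gamma\alpha-k^2\alpha^2=0$ and $0<\alpha<\gamma/2$. Hence
\[
\lim_{t\to\infty}\E|B^\T\hat\xi_2|^2=\Big(\frac\gamma2-\alpha\Big)\tau=\frac{k^2\alpha^2}{2\gamma}\tau\le\frac{k^2\gamma\tau}{8}.
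\]
Combining the two parts gives
\begin{equation}\label{eq:corr}
|\av{\varphi\cdot v}|\le\nm\varphi_\epsilon\left(\nm h_\epsilon+k\sqrt{\gamma\tau/8}+o(1)\right).
\end{equation}

Step 3: Closing the estimate. Define $X$ and $G$ by $\nm h_\epsilon=X\sqrt{\theta\tau}$ and $\nm\varphi_\epsilon=G\theta^{7/2}\sqrt\tau$. Since $\theta\ge1$, \eqref{eq:h} and \eqref{eq:corr} give
\begin{equation}\label{eq:X}
X^2\le\tfrac32+G\left(\tfrac12X+\tfrac18+o(1)\right)+o(1).
\end{equation}
In case (a), \eqref{eq:class} gives $G\le X+1$. In case (b), It\^o's formula for $p\cdot\varphi$ gives
\[
\nm\varphi_\epsilon^2=\Lambda^2\av{p^\T\nabla^2U\,p}-\av{u\cdot\varphi}+\epsilon\av{p\cdot\varphi}+o(1).
\]
Hence $\nm\varphi_\epsilon\le(\delta+\epsilon)\nm h_\epsilon+\nm u_\epsilon+o(1)$, and by \eqref{eq:u}, $G\le(1+\epsilon)X+1+o(1)$.

In both cases \eqref{eq:X} shows that $X$ stays bounded, and that its limit points satisfy $X^2\le\frac54X+\frac{13}4$. This forces $X^2<\frac{13}2$. Adding \eqref{eq:u} gives $J\le7\theta\tau$.
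\end{proof}

\subsection{Sharpness of the Exponents}\label{sec:lower}

A controller that knows the load could run a nonlinear filter, try to cancel the nonlinearity, or probe the network to learn its phase. The next theorem shows that in the worst case all of this gains at most a constant factor. Note that $\tau=n$ when $B=I$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $B=I$, $A=-A^\T$ and $\delta,\beta\ge0$. Then there is a smooth memoryless lossless load satisfying \eqref{eq:class} for which every causal controller has $J\ge c\theta\tau$. Consequently
\[
c\theta\tau\le\sup_{\mathrm{loads}}\ \inf_{\mathrm{controllers}}J\le\inf_{\mathrm{controllers}}\ \sup_{\mathrm{loads}}J\le7\theta\tau,
\]
where the loads range over either the lossless or the passive loads that satisfy \eqref{eq:class}.
\end{theorem}

\begin{example}
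Take one capacitor and one inductor, joined by a transformer of turns ratio $\omega$. For $\beta=0$, the load in the proof changes the turns ratio by at most $\delta$, by an amount that oscillates with the stored energy. The lower bound does not depend on $\omega$. So the relative change $\delta/\omega$ can be arbitrarily small while the optimal cost is arbitrarily large. Without the load, the cost is $4$ for every $\omega$.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Only the first claim needs proof. An orthogonal change of the coordinates of $x,u,y,w_1,w_2$ preserves the problem. We may therefore split the state into $N=\lfloor n/2\rfloor$ planes, with complex coordinates $z_j$ on which $A$ acts as multiplication by $i\omega_j$, and at most one further coordinate. Write $u_j$ and $\varphi_j$ for the complex components of $u$ and $\varphi$.

If $\theta<2$, put $R=1$ and $\varphi=0$. Otherwise put $R=\sqrt{\theta/2}\ge1$ and
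\[
\varphi_j=iR^6\cos\left(R^3|z_j|\right)\chi\Big(\frac{|z_j|}{2R}\Big)z_j,
\]
with no load on the remaining coordinate. Then $\varphi\cdot h=0$, $|\varphi|\le R^6|h|\le\theta^3|h|$, and $|\varphi|\le4R^7\sqrt N\le\theta^{7/2}\sqrt\tau$. Since $\theta^3=\delta$ or $\theta^{7/2}=\beta$, \eqref{eq:class} holds. The noise makes the frequency in each plane fluctuate, as in Kubo's model of line broadening \cite{Kub54}.

Step 1: The controller must remove energy. Let $F(z)=\chi(|z|/R)z$. This is the gradient of a radial function $V$ with $0\le V\le2R^2$ and $\frac12\Delta V\ge1-C|z|^2/R^2$. The drift $Ax+\varphi$ only rotates each plane, so it does not change $V$. It\^o's formula for $\sum_jV(z_j)$ gives
\begin{equation}\label{eq:need}
D_T:=-\E\sum_j\int_0^T\re\left(\bar u_jF(z_j)\right)dt\ \ge\ NT-\frac{C\,\mathcal C_T}{R^2}-2NR^2.
\end{equation}
Here we may assume that $\mathcal C_T<\infty$. Since $|F(z)|\le|z|$, we also have $D_T\le\mathcal C_T/2$. With \eqref{eq:abel}, this settles the case $\theta<2$. From now on let $\theta\ge2$.

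Step 2: The free network forgets its phase. Let $\Psi(s,\vartheta)$ be the $2\pi$-periodic solution of
\[
\partial_s\Psi=\tfrac12\Psi''+i\cos(\vartheta)\Psi,\qquad\Psi(0,\cdot)=1,
\]
where primes denote derivatives in $\vartheta$. It is smooth, and even in $\vartheta$. We claim that
\begin{equation}\label{eq:psi}
|\Psi|+|\Psi'|\le Ce^{-cs}.
\end{equation}
The generator is a bounded perturbation of the heat generator on the continuous periodic functions. Its semigroup is therefore compact for $s>0$, and decays exponentially if all eigenvalues have negative real part. An eigenpair $(\mu,\psi)$ satisfies $\re\mu\,\nm\psi^2=-\frac12\nm{\psi'}^2$. This is negative, because constants are not eigenfunctions. Duhamel's formula and the gradient bound for the heat kernel bound $|\Psi'(s,\cdot)|$ by a constant times the supremum of $|\Psi|$ over the times $[\max\{s-1,0\},s]$. This proves \eqref{eq:psi}.

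Fix one plane and drop the index $j$. Let $\mathcal L$ be the generator of the free network in this plane, and define the smooth functions
\[
F_t(z)=e^{i\omega t}F(z)\Psi(R^6t,R^3|z|).
\]
On the support of $F$ the plane rotates at the rate $\omega+R^6\cos(R^3|z|)$. The equation for $\Psi$ therefore gives, with $r=|z|$,
\[
(\mathcal L-\partial_t)F_t=e^{i\omega t}\left(R^3\Big(\frac F{2r}+\partial_rF\Big)\Psi'+\frac12\Psi\Delta F\right).
\]
Writing $\kappa(t)=e^{-cR^6t}$, we conclude that
\begin{equation}\label{eq:Ft}
|F_t|\le CR\,\kappa(t),\qquad|\nabla F_t|\le CR^4\kappa(t),\qquad|(\mathcal L-\partial_t)F_t|\le CR^3\kappa(t).
\end{equation}

Step 3: No fixed signal correlates with the free network. For a deterministic complex $v\in L^2[0,T]$, put
\[
\Gamma_t(z)=\re\int_t^T\bar v_sF_{s-t}(z)\,ds.
\]
Since $\Gamma_T=0$ and $F_0=F$, It\^o's formula in the free network gives
\begin{multline*}
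\int_0^T\re\left(\bar v_tF(z_t)\right)dt=\Gamma_0(z_0)+\int_0^T\nabla\Gamma_t(z_t)\cdot dw_1\\
+\re\int_0^T\!\!\int_t^T\bar v_s\left[(\mathcal L-\partial_\sigma)F_\sigma\right]_{\sigma=s-t}(z_t)\,ds\,dt.
\end{multline*}
The $L^1$ and $L^2$ norms of $\kappa$ on $[0,\infty)$ are $CR^{-6}$ and $CR^{-3}$. By \eqref{eq:Ft} and Young's convolution inequality:
\begin{enumerate}[(i)]
\item the first term has modulus at most $CR^{-2}\nm v$;
\item the second is a martingale with quadratic variation at most $CR^{-4}\nm v^2$;
\item the third has modulus at most $CR^{-3}\int_0^T|v|\,dt$.
\end{enumerate}
Multiply the identity by $-R^2$. The first and third terms are then together at most $1+T/2+C\nm v^2$, and the martingale has quadratic variation at most $C\nm v^2$. So for an absolute constant $C_1$ and every starting point $a$,
\[
\E_a\exp\left(-R^2\int_0^T\re\left(\bar vF(z)\right)dt-C_1\nm v^2-1-\frac T2\right)\le1.
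\]

Step 4: Transfer to the closed loop. The planes are independent in the free network. Lemma \ref{lem:compare} therefore applies to the sum of the $N$ exponents, and gives
\[
R^2D_T\le\left(C_1+\tfrac12\right)\mathcal C_T+N\left(1+\tfrac T2\right).
\]
Together with \eqref{eq:need} and $R\ge1$, this yields $C\,\mathcal C_T\ge\frac12NR^2T-3NR^4$. By \eqref{eq:abel}, $J\ge cNR^2$. Finally $N\ge\tau/3$ and $R^2=\theta/2$.
\end{proof}

\subsection{LC Networks without Sharp Resonances}

The load above was designed to be difficult. We now show that ordinary inductors are enough to make \eqref{eq:lin} fail by an unbounded factor. Consider \eqref{eq:lc}, with energy $H=\frac12|p|^2+U(q)$. Let $\Phi_t$ be the flow of the vector field
\[
\mathcal X=p\cdot\nabla_q-\nabla U\cdot\nabla_p.
\]
We say that the network has a \emph{sharp resonance} if there are $\omega\ne0$ and a non-zero $\psi\in L^2(\R^{2n})$ such that $\psi\circ\Phi_t=e^{i\omega t}\psi$ for all $t$. Linear networks have sharp resonances, and for them Pates's controller has cost $2n$ for every $\Lambda$.

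\begin{theorem}\label{thm:diverge}
Let $U\ge0$ be smooth, with $q\cdot\nabla U(q)/|q|\to\infty$ as $|q|\to\infty$. If the network \eqref{eq:lc} has no sharp resonance, then the infimum of $J$ over all causal controllers tends to infinity as $\Lambda\to\infty$.
\end{theorem}

\begin{remark}
After rescaling time, increasing $\Lambda$ is the same as fixing the network and weakening its coupling to the ports by the factor $\Lambda^{-1/2}$. The ratio $J/\tau$ is unchanged by this rescaling. Theorem \ref{thm:diverge} thus describes weakly coupled, lightly damped networks.
\end{remark}

\begin{example}
Let $n=1$ and let $U$ be even, with $U'(q)/q$ positive and strictly increasing for $q>0$. The Duffing oscillator is of this type. The period at amplitude $a$ is
\[
4\int_0^1\Big(2\int_s^1\frac{U'(ar)}{a}\,dr\Big)^{-1/2}ds,
\]
which is strictly decreasing in $a$. An eigenfunction of frequency $\omega\ne0$ must be supported on orbits whose period is a multiple of $2\pi/|\omega|$. There are countably many such orbits, so there is no sharp resonance.

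Now take any linear network $U_0=\frac12q^\T Lq$, where $L\succ0$ has eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. Given $\eta>0$, set
\[
U(q)=\sum_j\lambda_j\,g(e_j\cdot q),\qquad g(0)=0,\quad g'(r)=r+\eta(r-\arctan r).
\]
Then $L\preceq\nabla^2U\preceq(1+\eta)L$. The flow is a product of oscillators of the above type. The eigenfrequencies of a product are sums of those of its factors, so again there is no sharp resonance. However small $\eta$ is, the optimal cost tends to infinity with $\Lambda$. By Theorem \ref{thm:upper}(b) it is $O(\Lambda^{1/3})$.
\end{example}

\begin{example}
Let $U$ be a positive definite homogeneous polynomial of degree $d>2$. An instance is $\sum b_{ij}(q_i-q_j)^4$ on a connected graph with a grounded node. Suppose that $\psi$ is an eigenfunction of frequency $\omega\ne0$. Then for every $s>0$, $\psi(sq,s^{d/2}p)$ is an eigenfunction of frequency $s^{1-d/2}\omega$. This gives uncountably many orthogonal functions in a separable space, which is impossible. So Theorem \ref{thm:diverge} applies, whether or not the network is chaotic.
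\end{example}

The proof of Theorem \ref{thm:diverge} uses two lemmas on the free network. Its Markov semigroup $P_t$ has generator $\Lambda\mathcal X+\frac12\Delta_p$. The first lemma says that noise spreads the state out at a rate that does not deteriorate with $\Lambda$. It combines the functional of H\'erau \cite{Her07} with the argument of Nash \cite{Nas58}. Related uniform estimates appear in \cite{BL21}.

\begin{lemma}\label{lem:smooth}
Suppose that all derivatives of $U$ of order at least two are bounded. Then there is a $C$, independent of $\Lambda$, such that $\sup|P_tG|\le Ct^{-n/2}\nm G$ for all $t\ge1/\Lambda$ and all bounded continuous $G\in L^2$.
\end{lemma}

\begin{proof}
Let $\rho$ be the density of the state, started from a Schwartz probability density. It remains a Schwartz function. Since $P_tG$ is continuous, it suffices to show that $\nm\rho^2\le Ct^{-n}$.

In the time variable $r=\Lambda t$ we have $\partial_r\rho+\mathcal X\rho=\nu\Delta_p\rho$, where $\nu=1/(2\Lambda)$. The gradients $a=\nabla_p\rho$ and $b=\nabla_q\rho$ satisfy
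\[
(\partial_r+\mathcal X-\nu\Delta_p)a=-b,\qquad(\partial_r+\mathcal X-\nu\Delta_p)b=\nabla^2U\,a.
\]
Also $\frac{d}{dr}\nm\rho^2=-2\nu\nm a^2$. For $0\le r\le1$, let
\[
\mathcal G=4r\nm a^2+2r^2\langle a,b\rangle+\tfrac13r^3\nm b^2\ \ge\ cr^3\nm{\nabla\rho}^2.
\]
The diffusion contributes to $d\mathcal G/dr$ the same positive form, evaluated at $(\nabla_pa,\nabla_pb)$ and multiplied by $-2\nu$. With $K=\sup|\nabla^2U|$, this leaves
\[
\frac{d\mathcal G}{dr}\le(4+2K)\nm a^2+(4+K)r\nm a\nm b-r^2\nm b^2\le C\nm a^2.
\]
Integrating gives $\nu r^3\nm{\nabla\rho_r}^2\le C(\nm{\rho_0}^2-\nm{\rho_r}^2)$, and the same holds from any starting time.

For probability densities on $\R^{2n}$, Nash's inequality reads $\nm\rho^{2+2/n}\le C\nm{\nabla\rho}^2$. So the non-increasing function $Q(r)=\nu^n\nm{\rho_r}^2$ satisfies
\[
Q(s+r)^{1+1/n}\le Cr^{-3}\left(Q(s)-Q(s+r)\right),\qquad s\ge0,\quad0<r\le1.
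\]
Taking $s=r=2^{-j}$ gives
\[
\log Q(2^{1-j})\le\tfrac n{n+1}\left(\log(C8^j)+\log Q(2^{-j})\right).
\]
Iterating over $j\ge1$ and using $Q\le Q(0)<\infty$ shows that $Q(1)\le C$, uniformly in the initial density. Taking $r=1$ and $s=j\ge1$ now gives $Q(j+1)^{-1/n}\ge Q(j)^{-1/n}+c$. Hence $Q(j)\le Cj^{-n}$, and the claim follows with $j=\lfloor\Lambda t\rfloor$.
\end{proof}

The second lemma takes the place of Steps 2 and 3 in the proof of Theorem \ref{thm:lower}. Its use of continuous spectrum follows the approach of \cite{CKRZ08} to diffusion in fast flows.

\begin{lemma}\label{lem:decor}
Under the hypotheses of Theorem \ref{thm:diverge}, fix $R>0$ and let $F=\chi(H/R)p$. Then
\[
\sigma(\Lambda):=\sup_a\ \sup_{\nm v\le1}\ \E_a\Big(\int_0^1v_t\cdot F(\mathbf x_t)\,dt\Big)^2\to0\qquad\text{as }\Lambda\to\infty,
\]
where $v\in L^2[0,1]$ is deterministic.
\end{lemma}

\begin{proof}
The sublevel sets of $H$ are compact, so $m=\sup|F|$ is finite. The squared integral is at most $m^2$. By the strong Markov property we may assume that $H(a)\le2R$. Since $H-nt/2$ is a local martingale, $H$ reaches a level $R'>2R$ before time $1$ with probability at most $(2R+n/2)/R'$.

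Modify $U$ on the set $\{U>R'\}$, keeping it above $R'$ there and making it quadratic far away. This alters neither $F$ nor the flow on its support, and changes the expectation by at most $m^2(2R+n/2)/R'$. As $R'$ is arbitrary, we may assume that Lemma \ref{lem:smooth} applies. Then $P_t$ preserves Lebesgue measure and is a contraction on $L^2$.

We first show that for any two components $F_i,F_j$ of $F$,
\begin{equation}\label{eq:rage}
\int_0^1|\langle F_i,P_tF_j\rangle|^2dt\to0\qquad\text{as }\Lambda\to\infty.
\end{equation}
Since $F_j=\mathcal X(\chi(H/R)q_j)$, it is orthogonal to all invariant functions. The original network has no sharp resonance, so the spectral measure of $F_j$ has no atoms. Wiener's theorem states that the Fourier transform of such a measure tends to zero in mean square. Hence
\[
\varepsilon_\ell^2:=\frac1{\ell^2}\int_0^\ell\!\!\int_0^\ell|\langle F_j\circ\Phi_r,F_j\circ\Phi_s\rangle|^2dr\,ds\to0\qquad\text{as }\ell\to\infty.
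\]
Bounding an operator norm by a Hilbert--Schmidt norm gives
\[
\frac1\ell\int_0^\ell|\langle\psi,F_j\circ\Phi_r\rangle|^2dr\le\varepsilon_\ell\nm\psi^2\qquad\text{for all }\psi\in L^2.
\]
Moreover, by Duhamel's formula,
\[
\nm{P_{r/\Lambda}F_j-F_j\circ\Phi_r}\le\frac1{2\Lambda}\int_0^\ell\nm{\Delta_p(F_j\circ\Phi_s)}\,ds=:\frac{C_\ell}\Lambda\qquad\text{for }r\le\ell.
\]
For $\Lambda\ge\ell$, cover $[0,1]$ by intervals of length $\ell/\Lambda$ and total length at most $2$. On the interval that starts at $t_0$, apply the last two bounds with $\psi=P_{t_0}^*F_i$. The integral in \eqref{eq:rage} is then at most $4\nm{F_i}^2(\varepsilon_\ell+C_\ell^2/\Lambda^2)$. Letting $\Lambda\to\infty$ and then $\ell\to\infty$ proves \eqref{eq:rage}.

Now fix $0<\eta<1$, and define
\[
G(a)=\E_a\Big(\int_0^{1-\eta}v_{\eta+t}\cdot F(\mathbf x_t)\,dt\Big)^2.
\]
This function is continuous, and $0\le G\le m^2$. Expand the square, use the invariance of Lebesgue measure, and apply the Cauchy--Schwarz inequality at each time lag. This gives
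\[
\int G(a)\,da\le2\sum_{i,j}\int_0^1|\langle F_i,P_tF_j\rangle|\,dt.
\]
By \eqref{eq:rage}, $\nm G\to0$ uniformly in $v$. Split the integral in the definition of $\sigma$ at time $\eta$. For $\Lambda\ge1/\eta$, Lemma \ref{lem:smooth} bounds the expectation by
\[
2m^2\eta+2P_\eta G(a)\le2m^2\eta+C\eta^{-n/2}\nm G.
\]
Let $\Lambda\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diverge}]
Suppose that the theorem fails. By \eqref{eq:abel} there is an $M$ such that, for arbitrarily large $\Lambda\ge1$, some causal controller has $\mathcal C_T\le MT$ for all large $T$. For each such controller, we let $T\to\infty$ along a sequence on which $\E|p_T|^2\le2M$.

Step 1: The controller must remove energy. Let $g(q)=q/\sqrt{1+|q|^2}$, so that $|g|\le1$ and $|\nabla g|\le1$. It\^o's formula for $p\cdot g(q)$ gives
\[
\Lambda\,\E\int_0^Tg\cdot\nabla U\,dt\le\Lambda\mathcal C_T+\sqrt{T\mathcal C_T}+\E|p_T|+\E|p_0|.
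\]
So the mean time average of $|p|^2+g\cdot\nabla U$ is at most $2M+\sqrt M+o(1)$. This function is bounded below and tends to infinity with $|(q,p)|$. We can therefore choose $R$, depending only on $M$ and $U$, such that for large $T$ the expected fraction of time with $H\le R$ is at least $3/4$, and such that $M\sup|\chi'|/R\le1/4$.

Let $V=\int_0^H\chi(s/R)\,ds$. This function is bounded, and satisfies
\[
\mathcal XV=0,\qquad\nabla_pV=F,\qquad\Delta_pV=n\chi(H/R)+\chi'(H/R)|p|^2/R,
\]
with $F$ as in Lemma \ref{lem:decor}. It\^o's formula gives
\begin{equation}\label{eq:need2}
-\frac1T\,\E\int_0^Tu\cdot F\,dt\ge\frac12\Big(\frac{3n}4-\frac14\Big)-o(1)\ge\frac14-o(1).
\end{equation}

Step 2: It cannot do so. Let $m=\sup|F|$, and fix $0<\ell\le1$ with $mM\sqrt\ell\le1/8$. For $v\in L^2[0,\ell]$, define
\[
Y(v,\mathbf x)=\frac{\big(\int_0^\ell v\cdot F(\mathbf x)\,dt\big)^2}{m^2\ell\nm v^2}\in[0,1],
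\]
with $Y=0$ if $v=0$. Since $e^Y\le1+2Y$, we have $\E_ae^Y\le\exp(2\sigma/(m^2\ell))$.

Cover $[0,T]$ by $\lceil T/\ell\rceil$ consecutive intervals $\mathcal I_j$ of length $\ell$, and let $c_j$ be the expected cost on $\mathcal I_j$. On $\mathcal I_j$, Lemma \ref{lem:compare} gives $\E Y\le c_j/2+2\sigma/(m^2\ell)$. By the Cauchy--Schwarz inequality,
\[
\E\Big|\int_{\mathcal I_j}u\cdot F\,dt\Big|\le m\sqrt{\ell c_j\,\E Y}\le m\sqrt\ell\,c_j+\sqrt{2\sigma c_j}.
\]
The part of the last interval beyond $T$ contributes $O(\sqrt T)$. Summing over $j$, dividing by $T$ and comparing with \eqref{eq:need2}, we find that
\[
\frac14\le mM\sqrt\ell+\sqrt{2M\sigma(\Lambda)/\ell}\le\frac18+\sqrt{2M\sigma(\Lambda)/\ell}.
\]
The numbers $M$, $R$ and $\ell$ do not depend on $\Lambda$. This contradicts Lemma \ref{lem:decor}.
\end{proof}

\section{Conclusions}

For the $H_2$ problem with process and sensor noise, we have established that:
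\begin{enumerate}
\item a copy of the linear network, with one resistor and one transformer per port, has cost at most $7\tau\max\{1,\delta^{1/3},\beta^{2/7}\}$ for every passive load at the ports that satisfies \eqref{eq:class};
\item when $B=I$ and $n\ge2$, no causal controller improves on this by more than an absolute constant in the worst case, even if it knows the load;
\item for the LC networks of Theorem \ref{thm:diverge}, which include arbitrarily small perturbations of linear ones, the optimal cost is unbounded in the frequency scale.
\end{enumerate}
We have not determined the best constants, or the worst-case cost for each general $B$. It also remains open whether the rate $\Lambda^{1/3}$ of Theorem \ref{thm:upper}(b) is attained by ordinary inductors with bounded $\nabla^2U$.

\end{document}
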